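# On the Optimality of Training Distributions in Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogates of nonlinear operators are commonly trained and tested on Gaussian random fields, and the two fields need not have the same law. For linear operators, rougher training inputs are known to give faster rates. We determine the minimax exponent for holomorphic operators, which may be unbounded, at every noise level and for training and test laws that may be mutually singular. Nonlinearity changes the answer: the training field can be too rough. If the test field has smoothness $r$ and the noise level is fixed, the best Gaussian training law gives squared error $n^{-(1+2r-\sqrt{1+4r^2})+o(1)}$. This is strictly faster than training on the test law. It is strictly slower than the best unrestricted design, which gives $n^{-\min\{2r,1\}+o(1)}$.

## 1 Introduction

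Let $\mathcal X$ and $\mathcal Y$ be separable Hilbert spaces, and let $G:\mathcal X\to\mathcal Y$ be an unknown operator, such as the solution map of a partial differential equation. We observe
$$Y_i=G(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where the inputs are drawn independently from a *training law* $\nu$ and the noise has level $\sigma$. The goal is an estimator $\hat G$ with small generalization error
$$\|\hat G-G\|_{L^2(\gamma)}^2=\int\|\hat G(x)-G(x)\|^2\,d\gamma(x)$$
under a *test law* $\gamma$.

In the usual benchmarks both laws are Gaussian. They differ whenever a surrogate is reused on a new family of inputs. They can also differ by choice, since simulated training data may be generated from any law. In infinite dimensions, even multiplying a Gaussian field by a constant makes the two laws mutually singular, so arguments based on the density ratio $d\gamma/d\nu$ do not apply.

For linear operators, de Hoop et al. (2023) quantified this shift and found that the rates improve as the training field becomes rougher. For nonlinear operators, the standard assumption that permits algebraic rates is holomorphy. To our knowledge, no minimax rate under such a shift is known for holomorphic operators. Two related questions have been posed explicitly. Hoang et al. (2026) ask for lower bounds for holomorphic maps on Gaussian spaces. Brugiapaglia et al. (2026) ask for minimax rates in operator learning that track the noise level when the inputs are chosen freely.

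We answer these three questions, up to factors $n^{o(1)}$, for operators that are holomorphic in a strip.

- Theorem 3.1 gives the minimax risk for any two Gaussian laws with a common eigenbasis and power-law spectra, at every noise level. It contains a term that comes from the concentration of the training inputs near thin shells.
- Theorem 3.4 gives the best exponent over *all* Gaussian training laws, and a law that attains it.
- Theorem 3.5 shows that the risk with freely chosen inputs is $n^{-2r}+\sigma^2/n$. Noise then costs no more than it does in a one-parameter model.

### 1.1 Related work

For Lipschitz or finitely differentiable operators and power-law input spectra, the optimal rates are only logarithmic (Kovachki et al., 2024; Adcock et al., 2025; Liu, 2026). For holomorphic operators with compactly supported inputs, algebraic rates were proved by Adcock et al. (2024) and, with statistical noise, by Reinhardt et al. (2024). Hoang et al. (2026) established the minimax optimality of the latter rates.

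For Gaussian inputs, the approximation theory of holomorphic maps was developed by Bachmayr et al. (2017), Dũng et al. (2023) and Marcati et al. (2025). Bartel and Dũng (2024) turn such estimates into recovery rates from exact values at chosen points. These works do not treat statistical noise or a prescribed training law.

Nonparametric covariate shift is usually analysed through density ratios or ratios of ball masses (Kpotufe and Martinet, 2021; Ma et al., 2023). Kalavasis et al. (2024) prove transfer inequalities for low-degree polynomials without a bounded ratio. In operator learning, Guerra et al. (2025) optimize the training law using Lipschitz and Wasserstein bounds, and Subedi and Tewari (2025) show that chosen inputs help for linear operators.

Several of our tools come from earlier work. Weighted Cauchy estimates are standard for parametric equations (Cohen et al., 2011). Zhang et al. (2023) replace boundedness of the target by an $L^q$ bound and discard a set of small probability, as we do in Proposition D.1. Iterated Monte Carlo correction is due to Wasilkowski and Woźniakowski (2007); see also Krieg (2019). Our lower bounds use random multilinear forms (Kahane, 1985) and the principle that unlearnable components act as noise (e.g., Ghorbani et al., 2021).

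## 2 Preliminaries

### 2.1 Basic concepts

The spaces $\mathcal X$ and $\mathcal Y\neq\{0\}$ are real. Fix an orthonormal basis $(e_j)_{j\ge1}$ of $\mathcal X$ and write $x_j=\langle x,e_j\rangle$. For a summable positive sequence $a$, let $\mathcal N(h,a)$ be the law of $h+\sum_j\sqrt{a_j}g_je_j$, where the $g_j$ are independent standard normal variables.

Suppose that $G$ extends holomorphically to the strip $\{z\in\mathcal X_{\mathbb C}:\|\operatorname{Im}z\|<1\}$. Its envelope and norm are
$$G^*(x)=\sup_{z\in\mathcal X_{\mathbb C},\ \|z\|<1}\|G(x+z)\|,\qquad\|G\|_{\mathcal H_q}=\|G^*\|_{L^q(\gamma)}.$$
Other strip widths reduce to this one by rescaling the norm of $\mathcal X$.

We write $A_n\doteq B_n$ if, for every $\varepsilon>0$ and all large $n$, we have $n^{-\varepsilon}B_n\le A_n\le n^\varepsilon B_n$.

### 2.2 Assumptions

**Assumption 2.1 (Test law).** $\gamma=\mathcal N(0,\lambda)$ with $\lambda_j\asymp j^{-2r-1}$ for some $r>0$.

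**Assumption 2.2 (Training law).** $\nu=\mathcal N(0,\mu)$ with $\mu_j\asymp j^{-2s-1}$ for some $s>0$.

We call $r$ and $s$ the smoothness of the two fields. The *coverage index* is
$$\tau=\inf_j\mu_j/\lambda_j.$$
It is positive exactly when $s\le r$.

**Assumption 2.3 (Holomorphy).** $\|G\|_{\mathcal H_q}\le1$ for some $q\in[2,\infty)$.

For $q=2$ this is a coordinate-free form of the holomorphy condition of Marcati et al. (2025). The example in Section 4 has finite norm for every $q$.

**Assumption 2.4 (Noise).** The $\xi_i$ are i.i.d. and centered, with $\mathbb E\|\xi_i\|^2\le\sigma^2$ for some $\sigma\in[0,1]$. Each $\xi_i$ is independent of $X_i$ and of all earlier data.

The minimax risk is
$$\mathcal R_n(\nu,\sigma)=\inf_{\hat G}\sup\mathbb E\|\hat G-G\|^2_{L^2(\gamma)},$$
where the supremum is over the operators and noise laws allowed by Assumptions 2.3 and 2.4. The estimator may depend on $\nu,\gamma,q$ and $\sigma$. We write $\mathcal R_n^*(\sigma)$ for the same quantity when the learner also chooses the inputs in $\mathcal X$, possibly sequentially and at random.

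### 2.3 Review of state-of-the-art results

The following approximation result serves as a benchmark. Our proofs do not use it.

**Proposition 2.5 (Marcati et al., 2025, Theorem 4.2 and Proposition 5.2).** Let Assumption 2.1 hold and let $G$ be holomorphic in the strip. Suppose that its norm and local Lipschitz constant are at most $C\exp(C\|z\|^t)$ for some $t<2$. Then, for every $r'<r$, there are $m$-term Hermite expansions of $G$ with squared $L^2(\gamma)$ error $O(m^{-2r'})$.

**Remark 2.6.** Balancing this error against a variance $m/n$ suggests the exponent $2r/(2r+1)$ when $\nu=\gamma$. For linear operators under a shift, the same calculation suggests $\min\{2r/(2s+1),1\}$, which is best as $s\to0$. We will see that the nonlinear exponent tends to zero in that limit.

## 3 Main Results

We first give the rate for a prescribed training law, and then optimize over the law.

**Theorem 3.1.** Let Assumptions 2.1–2.4 hold, and set
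$$\kappa=\min\Big\{\frac{2r}{2s+1},\ \frac{4s}{4s+1}\Big\}.$$
Then, uniformly in $\sigma\in[0,1]$,
$$\mathcal R_n(\nu,\sigma)\doteq\Big(\frac{\sigma^2}{n}+n^{-2s-1}\Big)^{\kappa}+n^{-\tau(1-2/q)}.$$
The upper bound is attained by estimators that are linear in the responses. The lower bound already holds for $\mathcal Y=\mathbb R$ and Gaussian noise.

**Remark 3.2 (Thin shells).** The exponent $4s/(4s+1)$ is caused by functions such as
$$S_D(x)=\sum_{D<j\le2D}(x_j^2-\mu_j).\tag{1}$$
Its mean square under $\nu$ has order $D^{-4s-1}$. If $s<r$, its mean square under $\gamma$ has order $D^{-4s}$. The training inputs lie close to a sphere in these coordinates, while the test inputs lie well inside it.

**Remark 3.3 (Special cases).** For $\nu=\gamma$ and fixed $\sigma>0$, the exponent is $\min\{2r/(2r+1),1-2/q\}$. The usual nonparametric exponent therefore holds exactly when $q\ge4r+2$. For $\mu=A\lambda$, only the last term changes, although the laws are singular when $A\ne1$. For $s>r$ we have $\tau=0$, so training on smoother fields gives no algebraic rate.

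### 3.1 Optimality of training distributions

**Theorem 3.4 (Best Gaussian law).** Let Assumptions 2.1, 2.3 and 2.4 hold with $q>2$ and fixed $\sigma>0$. Then
$$\inf_{\nu}\mathcal R_n(\nu,\sigma)\doteq n^{-\kappa_*},\qquad\kappa_*=1+2r-\sqrt{1+4r^2}.$$
The infimum is over all Gaussian measures on $\mathcal X$, with arbitrary mean and covariance, which may depend on $n$. The exponent is attained by $\mu_j=Aj^{-2s_*-1}$, where $A$ is a large constant and
$$s_*=\tfrac14\big(2r-1+\sqrt{1+4r^2}\big)\in(0,r).$$

**Theorem 3.5 (Best design).** Let Assumptions 2.1, 2.3 and 2.4 hold with $q>2$. Then, uniformly in $\sigma\in[0,1]$,
$$\mathcal R_n^*(\sigma)\doteq n^{-2r}+\sigma^2/n.$$
The upper bound is attained with deterministic, non-adaptive inputs.

**Remark 3.6.** For fixed noise and $q\ge4r+2$, the three exponents below are strictly increasing for every $r>0$.

| Training inputs | Exponent of the squared error | $r=1/2$ |
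|---|---|---|
| Test law | $2r/(2r+1)$ | $1/2$ |
| Best Gaussian law | $1+2r-\sqrt{1+4r^2}$ | $2-\sqrt2$ |
| Best design | $\min\{2r,1\}$ | $1$ |

By contrast, choosing the inputs does not improve the exponent for Hölder functions of finitely many variables (Castro et al., 2005).

### 3.2 Sketch of proof

We cut the first $k=o(\ln n)$ coordinates into small cubes. This gives $n^{o(1)}$ cells that cover all but a polynomially small part of $\gamma$, and the $L^q$ bound controls the rest. On a cell of mass $p$, the operator is bounded by $p^{-1/q}$ and is almost exactly a polynomial $T$ of degree $k$. Reweighting only the first $k$ coordinates gives a local Gaussian problem with at least $n^{1-o(1)}p^{1/\tau}$ effective samples.

**The approximation error.** A Hermite polynomial of the training law, with index $\alpha+2\beta$, contributes to the test Hermite polynomial with index $\alpha$. We group these contributions as $T=\sum T_{uv}$, where $u$ and $v$ are logarithmic weights of $\alpha$ and $\beta$. A Cauchy estimate in two complex variables bounds $\|T_{uv}\|^2$ by about $2^{-2ru-4sv}$.

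**The estimation error.** With $N$ effective samples, a training coefficient can be estimated with squared error about $\delta=\sigma^2/N+N^{-2s-1}$. Estimating $T_{uv}$ then costs about $\delta\,2^{(1+2s-2r)u+v}$. We keep the components for which this cost is below the bound on their size. They form a triangle in the $(u,v)$ plane, and its two outer vertices give the two exponents in $\kappa$.

## 4 An Example

Consider Darcy flow, $-\nabla\cdot(e^x\nabla y)=f$ on $\mathbb T^2$, where $f\in H^{-1}$ and $y$ have mean zero. Let $G(x)=y\in H^1$ and $\mathcal X=H^t(\mathbb T^2)$ with $t>1$, normed so that $\|x\|_\infty\le\|x\|$.

In the strip, $\operatorname{Re}e^z\ge e^{-\|\operatorname{Re}z\|}\cos1$. The Lax–Milgram lemma and the holomorphy of operator inversion show that $G$ is holomorphic there, with $G^*(x)\le Ce^{\|x\|}$. Hence $\|G\|_{\mathcal H_q}<\infty$ for every $q<\infty$.

Matérn fields with $L^2$-covariance $A(m-\Delta)^{-\beta}$, where $A,m>0$ and $\beta>t+1$, share the Fourier basis and have smoothness $(\beta-t-1)/2$. Theorem 3.1 thus covers changes of amplitude, length scale and regularity. At a fixed noise level it gives squared error $O(n^{-\min\{\kappa,\tau\}+\varepsilon})$ for every $\varepsilon>0$. Our lower bounds concern the whole class, not this particular operator.

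## 5 Conclusion and Discussion

We determined the minimax exponent for learning holomorphic operators under a shift between Gaussian input laws. With noisy responses, the best Gaussian training field is moderately rougher than the test field. No Gaussian law matches the best design, and the obstruction is concentration near thin shells.

The results identify exponents only. The factors $n^{o(1)}$ in our proofs are large, and the estimators use the covariance spectra. Sharper factors, adaptation to unknown laws, and the rate for a prescribed pair of non-commuting covariances remain open. We also do not know whether trained neural operators attain these exponents.

## A Proof of the upper bound in Theorem 3.1

If $\tau=0$ or $q=2$, the zero estimator suffices. Assume therefore that $s\le r$ and $q>2$. Fix $0<\varepsilon<\min\{s,\kappa\}/10$ and let $n$ be large.

We write $A\lessapprox B$ if $A\le n^{C\varepsilon}B$ for large $n$, with $C$ independent of $\varepsilon$. The symbol $\iota$ denotes a quantity that is $O(n^{-K})$ for every $K$; it may change between occurrences. All estimates are uniform in $G$, in $\sigma$ and in the cells defined below.

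Let $\ell=\ln n$, and let $k$ be the largest power of two not exceeding $\ell/\sqrt{\ln\ell}$. Put $\omega=k/\ell$ and $\eta=k^{-\varepsilon}$. For fixed $c,C>0$,
$$(C/\omega)^{Ck}=n^{o(1)},\qquad k^{-ck}=\iota.\tag{2}$$
Define the weights $w_j=\lceil\log_2\max\{j,k\}\rceil$. A finitely supported multi-index $\alpha$ has weight $w(\alpha)=\sum_j\alpha_jw_j$. Define the local variances
$$(a_j,b_j)=\begin{cases}(\omega\min_{i\le k}\mu_i,\ \omega\min_{i\le k}\lambda_i),&j\le k,\\ (\mu_j,\lambda_j),&j>k,\end{cases}$$
and put $t_j=b_j/a_j$. Then
$$a_j\le C2^{-(2s+1)w_j},\qquad b_j\le C2^{-(2r+1)w_j},\qquad t_j\le C2^{-2(r-s)w_j}.\tag{3}$$
Write $\nu_h=\mathcal N(h,a)$ and $\gamma_h=\mathcal N(h,b)$.

Proposition D.1 provides cells $Q_h$ with centers $h$, masses $p_h$ and effective sample sizes $N_h\le n$. In Sections A.1 and A.2 we fix one cell. We set $M=p_h^{-1/q}\ge1$ and let $T$ be the Taylor polynomial of degree $k$ of $G(h+\cdot)$ at zero.

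### A.1 Proof of the approximation error

Let $H^a_\alpha$ and $H^b_\alpha$ be the orthonormal Hermite polynomials of $\nu_0$ and $\gamma_0$. Put $\Theta(\phi)=\int T\phi\,d\nu_0$ and
$$K_{\alpha\beta}=\frac{\sqrt{(\alpha+2\beta)!}}{\sqrt{\alpha!}\,\beta!}\,t^{\alpha/2}\Big(\frac{t-1}2\Big)^\beta .$$
For integers $u,v\ge0$, define the finite sums
$$\phi_{\alpha v}=\sum_{w(\beta)=v}K_{\alpha\beta}H^a_{\alpha+2\beta},\qquad T_{uv}=\sum_{w(\alpha)=u}\Theta(\phi_{\alpha v})H^b_\alpha.\tag{4}$$

**Theorem A.1.** We have $T=\sum_{u,v}T_{uv}$ in $L^2(\gamma_0)$, and
$$\|T_{uv}\|_{L^2(\gamma_0)}\le2M\,2^{-(r-\varepsilon)u-2(s-\varepsilon)v}.\tag{5}$$
Moreover,
$$\sum_{w(\alpha)=u}\|\Theta(H^a_\alpha)\|^2\le4M^2\,2^{-2(s-\varepsilon)u}.\tag{6}$$

*Proof.* Suppose first that $T$ depends on finitely many coordinates. For $z_1,z_2\in\mathbb C$ and independent standard normal sequences $g,g',g''$, define
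$$Z_j=z_1^{w_j}\big(x_j+\mathrm i\sqrt{b_j}\,g_j\big)+z_2^{w_j}\sqrt{b_j-a_j}\,g_j'+\sqrt{a_j}\,g_j'',$$
where the square root may be imaginary. The Hermite generating function is
$$E_\theta(x)=\exp\sum_j\big(\theta_jx_j-\tfrac12a_j\theta_j^2\big)=\sum_\chi\frac{\theta^\chi a^{\chi/2}}{\sqrt{\chi!}}H^a_\chi(x).$$
Integrating over $g,g',g''$ gives
$$\mathbb E\,E_\theta(Z)=\prod_j\exp\big(\theta_jz_1^{w_j}x_j-\tfrac12b_j\theta_j^2z_1^{2w_j}\big)\exp\big(\tfrac12(b_j-a_j)\theta_j^2z_2^{2w_j}\big).$$
Comparing the coefficients of $\theta^\chi$, we obtain
$$\mathbb E\,H^a_\chi(Z)=\sum_{\alpha+2\beta=\chi}z_1^{w(\alpha)}z_2^{2w(\beta)}K_{\alpha\beta}H^b_\alpha(x).$$
Since $T=\sum_\chi\Theta(H^a_\chi)H^a_\chi$, it follows that
$$\mathbb E\,T(Z)=\sum_{u,v}z_1^uz_2^{2v}\,T_{uv}(x).\tag{7}$$
At $z_1=z_2=1$ we have $\mathbb E\,E_\theta(Z)=E_\theta(x)$, so the left side of (7) equals $T(x)$.

Now take $|z_1|=2^{r-\varepsilon}$, $|z_2|=2^{s-\varepsilon}$ and $x\sim\gamma_0$. By (3) and $s\le r$, the vector $Z$ is a sum of four Gaussian vectors, each with coordinate second moments at most $C2^{-(1+2\varepsilon)w_j}$. By Proposition D.2(i) and Jensen's inequality, the left side of (7) has $L^2(\gamma_0)$ norm at most $2M$. Cauchy's estimate in $(z_1,z_2)$ gives (5).

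For general $T$, apply this to $T\circ\Pi_m$, where $\Pi_m$ projects onto the first $m$ coordinates. These polynomials converge to $T$ in $L^2(\nu_0)$ and $L^2(\gamma_0)$ by dominated convergence. Each finite sum (4) therefore converges, and the summable bound (5) lets us pass to the limit in the series.

Finally, repeat the argument with $(a,s)$ in place of $(b,r)$. Then $K_{\alpha\beta}=1_{\{\beta=0\}}$, and (5) with $v=0$ becomes (6). ∎

### A.2 Proof of the estimation error

For $N\ge1$, put $\delta_N=\sigma^2/N+N^{-2s-1}$.

**Theorem A.2.** If $N=N_h\ge1$, there is an estimator $\hat T$, linear in the responses, such that
$$\mathbb E\|\hat T-T\|^2_{L^2(\gamma_0)}\lessapprox M^2\delta_N^\kappa.$$

*Proof.* Put $L=\log_2(1/\delta_N)$, so that $-1\le L=O(\ell)$, and put $e(u,v)=(2s+1)u+(4s+1)v$. The definition of $\kappa$ gives
$$2ru+4sv\ge\kappa\,e(u,v).\tag{8}$$
Define $\hat T_{uv}$ by (4), with $\Theta$ replaced by the estimator $\hat\Theta$ of Proposition D.3. Let $\hat T=\sum_{e(u,v)\le L}\hat T_{uv}$. By Lemma E.1, all the polynomials $\phi_{\alpha v}$ used here have degree at most $k$.

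We have $(\alpha+2\beta)!/(\alpha!\,\beta!^2)\le3^{|\alpha|+2|\beta|}$. Together with (3), this gives $K_{\alpha\beta}^2\le C^k2^{-2(r-s)u}$ for the retained indices. By orthonormality, Proposition D.3 and Lemma E.1,
$$\mathbb E\|\hat T_{uv}-T_{uv}\|^2_{L^2(\gamma_0)}\lessapprox M^2\delta_N\sum_{w(\alpha)=u}\sum_{w(\beta)=v}K_{\alpha\beta}^2\lessapprox M^2\delta_N\,2^{(1+2s-2r)u+v}.$$
The last exponent equals $e(u,v)-2ru-4sv$, which is at most $(1-\kappa)L$ by (8). Each of the $O(\ell^2)$ retained components therefore has mean squared error $\lessapprox M^2\delta_N^\kappa$, and so does their sum.

For the omitted components, use (5), (8) and $u+2v\le2e(u,v)$:
$$\sum_{e(u,v)>L}\|T_{uv}\|_{L^2(\gamma_0)}\le2M\sum_{e(u,v)>L}2^{-(\kappa/2-2\varepsilon)e(u,v)}\le C_\varepsilon M\,2^{-(\kappa/2-3\varepsilon)L}\lessapprox M\delta_N^{\kappa/2}.$$
The triangle inequality completes the proof. ∎

### A.3 Completion of the proof

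On each cell with $N_h\ge1$, set $\hat G(x)=\hat T(x-h)$. Set $\hat G=0$ elsewhere. By Proposition D.1(i), the uncovered region contributes at most $n^{-2r}\le\delta_n^\kappa$.

For a given cell, let $N=\max\{N_h,1\}\in[1,n]$. Propositions D.1 and D.2(ii) and Theorem A.2 give
$$\mathbb E\int_{Q_h}\|\hat G-G\|^2d\gamma\lessapprox p_h^{1-2/q}\delta_N^\kappa\lessapprox(N/n)^{\tau(1-2/q)}\delta_N^\kappa.$$
When $N_h<1$, the first inequality holds because $\|G\|\le M$ on $Q_h$ and $\delta_1\ge1$.

The logarithm of the right side is convex in $\ln N$, so its maximum is at $N=1$ or $N=n$. It is therefore at most $2n^{-\tau(1-2/q)}+\delta_n^\kappa$. There are $n^{o(1)}$ cells and $\varepsilon$ is arbitrary, which proves the upper bound. ∎

## B Proof of the upper bound in Theorem 3.5

We use the notation of Appendix A with $\nu=\gamma$ and fix one cell. Write $T=\sum_{d\le k}P_d$, where $P_d(x)=A_d(x,\dots,x)$ and $A_d$ is symmetric and multilinear. For an ordered tuple $\mathbf j=(j_1,\dots,j_d)$ with $d\le k$, put
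$$A_{\mathbf j}=A_d(e_{j_1},\dots,e_{j_d}),\qquad x_{\mathbf j}=\prod_ix_{j_i},\qquad w(\mathbf j)=\sum_iw_{j_i}.$$

**The approximation error.** The polynomial $T_u=\sum_{w(\mathbf j)=u}A_{\mathbf j}x_{\mathbf j}$ is the coefficient of $z^u$ in $T((z^{w_j}x_j)_j)$. Apply Cauchy's estimate at $|z|=2^{r-\varepsilon}$, with Proposition D.2(i) and the limiting argument of Theorem A.1. This gives $T=\sum_uT_u$ and
$$\|T_u\|_{L^2(\gamma_0)}\le2M\,2^{-(r-\varepsilon)u}.\tag{9}$$
Let $V=(2^{(r-\varepsilon)w_j}x_j)_j$ with $x\sim\gamma_0$. Lemma E.2 also gives
$$\sum_{w(\mathbf j)=u}\mathbb E\,x_{\mathbf j}^2\le2^{-2(r-\varepsilon)u}\sum_{d\le k}\mathbb E\|V\|^{2d}\le2\cdot2^{-2(r-\varepsilon)u}.\tag{10}$$

**The design.** For the empty tuple, $A_{\mathbf j}=T(0)$. For $d\ge1$, polarization gives
$$A_{\mathbf j}=\frac{d^d}{2^dd!}\sum_{\theta\in\{\pm1\}^d}\theta_1\cdots\theta_d\,P_d(v_\theta),\qquad v_\theta=\frac1d\sum_i\theta_ie_{j_i},\quad\|v_\theta\|\le1.$$
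The vector $\eta^dP_d(v)$ is the coefficient of $t^d$ in $T(t\eta v)$. We recover it by Lagrange interpolation at $t=0,1/k,\dots,1$. The absolute values of the interpolation weights sum to at most
$$\sum_{i=0}^k\frac{2^kk^k}{i!(k-i)!}\le(4e)^k.$$
Thus $A_{\mathbf j}$ is a linear combination of at most $(k+1)2^k$ values of $T$ at real points of norm at most $\eta$. Its weights have absolute sum at most $C^k\eta^{-d}\le C^k2^{\varepsilon w(\mathbf j)}$.

Put $m=n^{1-2\varepsilon}$. For each tuple with $2^{w(\mathbf j)}\le m$, evaluate this combination on observations of $G(h+\cdot)$. Repeat with fresh observations $\lceil m2^{-w(\mathbf j)}\rceil$ times, and let $\hat A_{\mathbf j}$ be the average. By Lemma E.1, the number of observations over all cells is at most $n^{o(1)}m^{1+\varepsilon}\le n$.

**The estimation error.** Let $\hat T=\sum\hat A_{\mathbf j}x_{\mathbf j}$. By Proposition D.2(ii), each of the at most $n$ coefficients has bias at most $\iota M$. Their random errors are independent and centered, with second moments $\lessapprox\sigma^22^{w(\mathbf j)}/m$. Hence (9) and (10) give
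$$\mathbb E\|\hat T-T\|^2_{L^2(\gamma_0)}\lessapprox M^2n^{-2r}+\frac{\sigma^2}n\sum_{0\le u\le\log_2n}2^{(1-2r)u}\lessapprox M^2\Big(n^{-2r}+\frac{\sigma^2}n\Big).$$
Set $\hat G=\hat T(\cdot-h)$ on each $Q_h$, and $\hat G=0$ elsewhere. Since $p_hM^2\le1$, Propositions D.1(i)–(ii) and D.2(ii) give the upper bound. ∎

## C Proofs of the lower bounds and of Theorem 3.4

We take $\mathcal Y=\mathbb R$ and $N(0,\sigma^2)$ noise. The general case follows by restricting the outputs to a line. In this appendix, $c>0$ denotes sufficiently small constants that do not depend on $n$.

### C.1 Two lemmas

Let $f_1,\dots,f_m\in\mathcal H_q$ be orthogonal in $L^2(\gamma)$, with squared norms at least $\rho$. Consider the prior
$$G=\sum_{i\le m}\zeta_if_i+Z,\qquad\zeta\sim N(0,I_m).$$
Here $Z$ is an independent centered Gaussian combination of finitely many functions in $\mathcal H_q$, each orthogonal to all the $f_i$. We allow $Z=0$.

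Given the data, $\zeta$ is Gaussian, even when the inputs are chosen sequentially. Denote its conditional covariance by $\Sigma$.

**Lemma C.1.** Suppose that $\mathbb E\|G\|_{\mathcal H_q}\le1/100$ and $\mathbb P(\operatorname{tr}\Sigma\ge m/2)\ge1/2$. Then every estimator has worst-case risk at least $m\rho/400$.

*Proof.* Put $\hat\zeta_i=\langle\hat G,f_i\rangle/\|f_i\|^2$, with inner products in $L^2(\gamma)$. Bessel's inequality gives $\|\hat G-G\|^2\ge\rho|\hat\zeta-\zeta|^2$.

For $U\sim N(0,\Sigma)$ we have $\mathbb E|U|^4\le3(\operatorname{tr}\Sigma)^2$. The Paley–Zygmund inequality gives $\mathbb P(|U|^2\ge\operatorname{tr}\Sigma/2)\ge1/12$. Since $U$ is symmetric and $\max\{|U-v|,|U+v|\}\ge|U|$, the same event for $U-v$ has probability at least $1/24$, for every $v$.

Therefore, with probability at least $1/48-1/100>1/100$, we have both $\|G\|_{\mathcal H_q}\le1$ and $\|\hat G-G\|^2\ge m\rho/4$. Averaging over the prior proves the claim. ∎

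Let $F=(f_i(X_l))_{l,i}$, and let $\Gamma$ be the covariance matrix of $Z$ at the inputs. If $\Gamma+\sigma^2I\succeq\bar\sigma^2I$ with $\bar\sigma>0$, then
$$\Sigma=\big(I+F^\top(\Gamma+\sigma^2I)^{-1}F\big)^{-1},\qquad\operatorname{tr}\Sigma\ge m-\|F\|_{\mathrm F}^2/\bar\sigma^2.\tag{11}$$
For inputs drawn from $\nu$, Markov's inequality gives $\|F\|_{\mathrm F}^2\le m\bar\sigma^2/2$ with probability at least $3/4$, provided that
$$\max_i\|f_i\|^2_{L^2(\nu)}\le\bar\sigma^2/(8n).\tag{12}$$

Next, fix $d\ge2$. Let $\varphi_1,\dots,\varphi_{dD}$ be linear functionals that are independent under $\gamma$ and satisfy $\sum_i\varphi_i(x)^2\le\|x\|^2$. Split them into $d$ blocks of size $D$. Their *tensor family* consists of the $D^d$ functions
$$f_{\mathbf i}=cD^{-1/2}\varphi_{i_1}\cdots\varphi_{i_d},\qquad i_b\text{ in block }b.$$
These functions are orthogonal in $L^2(\gamma)$.

**Lemma C.2.** If $c=c(d,q,\gamma)$ is small enough, then $\mathbb E\|\sum_{\mathbf i}\zeta_{\mathbf i}f_{\mathbf i}\|_{\mathcal H_q}\le1/200$.

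*Proof.* View $\zeta$ as a $d$-linear form on $\mathbb R^D$. The unit sphere has a $1/(2d)$-net of size at most $(1+4d)^D$. The operator norm of $\zeta$ is at most twice its maximum over the product of $d$ such nets, so $\mathbb E\|\zeta\|_{\rm op}\le C_d\sqrt D$. The envelope of the sum is at most $cD^{-1/2}2^d\|\zeta\|_{\rm op}(1+\|x\|)^d$, and $(1+\|x\|)^d\in L^q(\gamma)$. ∎

### C.2 Proof of the lower bound in Theorem 3.1

Fix $\varepsilon\in(0,1)$ and an integer $d$ with $(2s+1)/(d-1)<\varepsilon$. We use three families $(f_i)$. Each depends only on coordinates in some interval $(D',2D']$.

**Step 1: a nuisance term that acts as noise.** Let $D_0=\lceil n^{1/(d-1)}\rceil$. At least one of the intervals $(dD_0,2dD_0]$ and $(4dD_0,5dD_0]$ is disjoint from $(D',2D']$. On that interval, put $\underline\mu=\min\mu_j$ and $\varphi_j(x)=x_j\sqrt{\underline\mu/\mu_j}$. Let $Z$ be the standard Gaussian combination of the resulting tensor family. Its terms are orthogonal to the $f_i$, and
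$$\Gamma_{ll'}=c^2D_0^{-1}\underline\mu^{\,d}\prod_{b\le d}\langle g_l^b,g_{l'}^b\rangle,$$
where the $g_l^b$ are independent standard normal vectors in $\mathbb R^{D_0}$.

Write $\bar g=g/|g|$. The vectors $A_l=\bigotimes_b\sqrt{D_0}\,\bar g_l^b$ are independent and isotropic, with squared norm $D_0^d$. For $l\ne l'$, the variable $D_0\langle\bar g_l^b,\bar g_{l'}^b\rangle^2$ has $p$-th moment at most $(2p)^p$. Taking $p=\lceil\ln n\rceil$ gives
$$\mathbb E\max_{l\ne l'}D_0^{-d}\langle A_l,A_{l'}\rangle^2\le C(\ln n)^d.$$
By Lemma E.4, the normalized Gram matrix of the $A_l$ differs from $I$ by at most $C\sqrt{n(\ln n)^{d+1}/D_0^d}\to0$ in expected operator norm. Also, all $|g_l^b|^2$ exceed $D_0/2$ with probability tending to one. Hence, with probability tending to one,
$$\Gamma\succeq cD_0^{-1-2sd}I\succeq n^{-2s-\varepsilon}I.$$
We may thus use (11) with $\bar\sigma^2=\sigma^2+n^{-2s-\varepsilon}$. Put $\bar\delta=\bar\sigma^2/n$, so that $n^{-\varepsilon}\delta_n\le\bar\delta\le2/n$.

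**Step 2: the exponent $2r/(2s+1)$.** Take the tensor family of the coordinates in $(dD,2dD]$, with $D=\lceil\bar\delta^{-1/(d(2s+1))}\rceil$. Its squared $L^2(\nu)$ norms are at most $Cc^2D^{-1-d(2s+1)}$, so (12) holds. Lemmas C.1 and C.2 give
$$\mathcal R_n\ge cD^{-1-2rd}\ge c\,\bar\delta^{(2r+1/d)/(2s+1)}.$$

**Step 3: the exponent $4s/(4s+1)$.** This exponent can be the smaller one only when $s<r$. In that case take $m=1$ and $f=cS_D$ as in (1), with $D=\lceil\bar\delta^{-1/(4s+1)}\rceil$.

Since $|S_D(z)|\le\|z\|^2+C$, we have $\|f\|_{\mathcal H_q}\le1/200$. Since $\|S_D\|^2_{L^2(\nu)}=2\sum_{D<j\le2D}\mu_j^2\le CD^{-4s-1}$, condition (12) holds. For large $n$,
$$\Big|\int S_D\,d\gamma\Big|=\sum_{D<j\le2D}(\mu_j-\lambda_j)\ge cD^{-2s}.$$
Lemma C.1 gives $\mathcal R_n\ge c\,\bar\delta^{4s/(4s+1)}$.

**Step 4: the coverage term.** Fix $j$ with $\tau'=\mu_j/\lambda_j\le\tau+\varepsilon$, and put $x_*=\sqrt{2\mu_j\ln n}$. Take $m=1$ and
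$$f(x)=\frac{e^{-B}}{400}\,n^{\tau'/q}\exp\big(-B(x_j-(1+\varepsilon)x_*)^2\big),$$
where the constant $B$ satisfies $B\varepsilon^2\mu_j/2=\tau'/q+s+2$.

The function $f$ is entire, and $f^*\le n^{\tau'/q}/400$ everywhere. Once $\varepsilon x_*\ge2$, we also have $f^*\le n^{-s-2}/400$ on $\{x_j\le x_*\}$. Since $\gamma(x_j>x_*)\le n^{-\tau'}$, it follows that $\|f\|_{\mathcal H_q}\le1/200$.

With probability tending to one, all training inputs lie in $\{x_j\le x_*\}$. Then $\|F\|_{\mathrm F}^2\le n^{-2s-3}\le\bar\sigma^2/2$. Apply Lemma C.1, and integrate $f^2$ over the unit interval of $x_j$ ending at $(1+\varepsilon)x_*$. This gives
$$\mathcal R_n\ge c\,n^{-\tau'((1+\varepsilon)^2-2/q)}.$$

Combining Steps 2–4, with $\varepsilon$ arbitrarily small and $d$ arbitrarily large, proves the lower bound. ∎

### C.3 Proof of Theorem 3.4

A direct calculation gives $2r/(2s_*+1)=4s_*/(4s_*+1)=\kappa_*$. Choose $A$ so large that $\tau(1-2/q)\ge1$. The upper bound then follows from Theorem 3.1.

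For the lower bound, let $\nu$ be any Gaussian measure. Fix $d\ge2$ and put
$$D=\lceil n^{1/(d(2s_*+1))}\rceil,\qquad a=D^{-2s_*-1},\qquad\underline\lambda=\min_{j\le2dD+1}\lambda_j\asymp D^{-2r-1}.$$
Choose a $2dD$-dimensional subspace of $\operatorname{span}(e_1,\dots,e_{2dD+1})$ that is orthogonal to the mean of $\nu$. Diagonalize the two covariance forms simultaneously on this subspace. We obtain functionals $\varphi_i=\langle v_i,\cdot\rangle$ that are centered and independent under both laws. Normalize them to have variance $\underline\lambda$ under $\gamma$, and let $m_i$ be their variances under $\nu$.

The covariance form of $\gamma$ is at least $\underline\lambda\|\cdot\|^2$ on the subspace. Hence $\|\sum_it_iv_i\|\le|t|$, and by duality $\sum_i\varphi_i(x)^2\le\|x\|^2$. We now apply Lemma C.1 with $Z=0$ and $\bar\sigma=\sigma$.

*Case 1: at least $dD$ of the $m_i$ are at most $a$.* The tensor family of these functionals has squared $L^2(\nu)$ norms at most $c^2a^d\le c^2/n$. Thus (12) holds, and
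$$\mathcal R_n\ge cD^{-1-2rd}\ge c\,n^{-\kappa_*-1/d}.$$

*Case 2: at least $dD$ of the $m_i$ exceed $a$.* Split $dD$ of them into blocks $I_1,\dots,I_d$ of size $D$. Put $p=\lceil d(2s_*+1)/(4s_*+1)\rceil\le d$ and
$$f=c\prod_{b\le p}S^{(b)},\qquad S^{(b)}=a\sum_{i\in I_b}\big(\varphi_i^2/m_i-1\big).$$
Since $|S^{(b)}(z)|\le\|z\|^2+1$, we have $\|f\|_{\mathcal H_q}\le1/200$. Moreover,
$$\|f\|^2_{L^2(\nu)}=c^2(2Da^2)^p\le c^22^d/n,$$
so (12) holds. Because $s_*<r$, we have $\underline\lambda\le a/2$ for large $n$, and hence $|\int S^{(b)}d\gamma|\ge Da/2$. Independence of the blocks gives
$$\mathcal R_n\ge cD^{-4s_*p}\ge c\,n^{-\kappa_*-2/d}.$$

The constants do not depend on $\nu$, and $d$ is arbitrary. ∎

### C.4 Proof of the lower bound in Theorem 3.5

Take $Z=0$ and the tensor family of the coordinates in $(dD,2dD]$, with $D=\lceil(2n)^{1/d}\rceil$. For any design, $\Sigma$ acts as the identity on $\ker F$, so $\operatorname{tr}\Sigma\ge m-n\ge m/2$. Lemma C.1 gives $\mathcal R_n^*\ge c\,n^{-2r-1/d}$ for every $d$.

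If $\sigma>0$, take instead the constant function $f=\sigma/(200\sqrt n)$. Then (11) and Lemma C.1 give $\mathcal R_n^*\ge c\,\sigma^2/n$. ∎

## D Useful propositions for upper bounds

We use the notation of Appendix A.

**Proposition D.1 (Localization).** There are $n^{o(1)}$ centers $h\in\operatorname{span}(e_1,\dots,e_k)$ and disjoint sets $Q_h\subseteq\{\|x-h\|\le\eta\}$, not depending on $G$, with the following properties. Write $p_h=\gamma(Q_h)$.

(i) The integral of $\|G\|^2$ with respect to $\gamma$ outside $\bigcup_hQ_h$ is at most $n^{-2r}$.

(ii) On $Q_h$, $d\gamma/d\gamma_h\le n^{o(1)}p_h$.

(iii) $\|G(h+z)\|\le p_h^{-1/q}$ for all complex $z$ with $\|z\|\le1/2$.

(iv) The density $W_h=d\nu_h/d\nu$ is bounded, and $N_h=n/\sup W_h\le n$ satisfies $p_h\le n^{o(1)}(N_h/n)^\tau$.

*Proof.* Put $|x|_\gamma^2=\sum_{j\le k}x_j^2/\lambda_j$ and $R=10r/(1-2/q)$. The centers are the points $h\in\sqrt{b_1}\,\mathbb Z^k$ with $|h|_\gamma\le2\sqrt{R\ell}$, and
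$$Q_h=\Big\{x:\ \frac{x_j-h_j}{\sqrt{b_1}}\in[-\tfrac12,\tfrac12)\text{ for }j\le k,\quad\sum_{j>k}x_j^2\le\frac{\eta^2}4\Big\}.$$
Since $\sqrt{kb_1}\le Ck^{-r}\le\eta$, points of $Q_h$ satisfy $\|x-h\|\le\eta$. They also satisfy $|x-h|_\gamma\le\sqrt k/2$. By $k^k/k!\le e^k$ and (2),
$$1\le\prod_{j\le k}\frac{\lambda_j}{b_1}\le(C/\omega)^k=n^{o(1)},\qquad1\le\prod_{j\le k}\frac{\mu_j}{a_1}\le n^{o(1)}.\tag{13}$$
In the first $k$ coordinates, the cubes lie in the ellipsoid $|x|_\gamma\le3\sqrt{R\ell}$. Its volume is at most $(C\ell/k)^{k/2}\prod_{j\le k}\sqrt{\lambda_j}$. Dividing by $b_1^{k/2}$ and using (13) shows that there are $n^{o(1)}$ centers.

(i) An uncovered point has $|x|_\gamma^2>R\ell$ or $\sum_{j>k}x_j^2>\eta^2/4$. A Chernoff bound and Lemma E.2 bound the uncovered mass by $2^{k/2}n^{-R/4}+\iota\le n^{-R/5}$. By Hölder's inequality, the integral is at most $n^{-R(1-2/q)/5}=n^{-2r}$.

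(ii) On $Q_h$ we have $|x|_\gamma^2=|h|_\gamma^2+O(\sqrt{k\ell})$ and $\sum_{j\le k}(x_j-h_j)^2/b_1\le k/4$. With (13), this gives the two-sided estimate $d\gamma/d\gamma_h=n^{o(1)}e^{-|h|_\gamma^2/2}$ on $Q_h$. Since $3^{-k}/2\le\gamma_h(Q_h)\le1$, we also get
$$p_h=n^{o(1)}e^{-|h|_\gamma^2/2}.\tag{14}$$

(iii) Every $x\in Q_h$ satisfies $G^*(x)\ge\sup_{\|z\|\le1/2}\|G(h+z)\|$. Integrate the $q$-th power over $Q_h$.

(iv) The measures $\nu_h$ and $\nu$ differ only in the first $k$ coordinates. Maximizing each one-dimensional density ratio gives
$$\sup W_h=\prod_{j\le k}\sqrt{\mu_j/a_1}\,\exp\frac{h_j^2}{2(\mu_j-a_1)}.$$
We have $\mu_j-a_1\ge(1-\omega)\tau\lambda_j$ and $|h|_\gamma^2=O(\ell)$. Hence (13) and (14) give $\sup W_h\le n^{o(1)}p_h^{-1/\tau}$. ∎

**Proposition D.2 (Taylor polynomial).** Fix a cell, with $M$ and $T$ as in Appendix A.

(i) Let $Z$ be a sum of at most four vectors of the form $(v_jg_j)_j$, with $v_j\in\mathbb C$ and $|v_j|^2\le C2^{-(1+2\varepsilon)w_j}$. Then $(\mathbb E\|T(Z)\|^8)^{1/8}\le2M$.

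(ii) $\|G(h+x)-T(x)\|\le\iota M$ for $\|x\|\le\eta$.

(iii) The function $\tilde G(x)=G(h+x)1_{\{\|x\|\le\eta\}}$ satisfies $\|\tilde G-T\|_{L^4(\nu_0)}\le\iota M$.

*Proof.* By Proposition D.1(iii) and Cauchy's estimate, the homogeneous Taylor terms satisfy $\|P_d(z)\|\le M(2\|z\|)^d$. Lemma E.2 gives $(\mathbb E\|Z\|^{8k})^{1/(8k)}\le1/4$, so (i) follows from Minkowski's inequality.

The remainder in (ii) is at most $2M(2\eta)^{k+1}$, which is $\iota M$ by (2). For (iii), use (ii) inside the ball. Outside it, Hölder's inequality, part (i) and Lemma E.2 give the bound $2M\nu_0(\|x\|>\eta)^{1/8}=\iota M$. ∎

**Proposition D.3 (Estimating coefficients).** Suppose that $N=N_h\ge1$. There is an estimator $\hat\Theta$, linear in the responses, such that every real polynomial $\phi$ of degree at most $k$ satisfies
$$\mathbb E\|\hat\Theta(\phi)-\Theta(\phi)\|^2\lessapprox M^2\delta_N\|\phi\|^2_{L^2(\nu_0)}.$$

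*Proof.* All function norms in this proof refer to $\nu_0$. Split the sample into $J+1$ batches of size $n'=\lfloor n/(J+1)\rfloor$, where $J=\lceil\ell^2\rceil$. Given a batch $I$ and a polynomial $P$ of degree at most $k$, define
$$\hat\Theta_P(\phi)=\int P\phi\,d\nu_0+\frac1{n'}\sum_{i\in I}W_h(X_i)\big(Y_i1_{\{\|X_i-h\|\le\eta\}}-P(X_i-h)\big)\phi(X_i-h).$$
Its mean is $\int\tilde G\phi\,d\nu_0$, and its variance is at most
$$\frac{\sup W_h}{n'}\int\big(\|\tilde G-P\|^2+\sigma^2\big)\phi^2\,d\nu_0.$$
Apply the Cauchy–Schwarz inequality and Proposition D.2(iii), and apply Lemma E.3 to $T-P$ and to $\phi$. Since $9^k=n^{o(1)}$ and $N\le n$, we obtain
$$\mathbb E\|\hat\Theta_P(\phi)-\Theta(\phi)\|^2\le\frac{n^{o(1)}}N\big(\|T-P\|_2^2+\sigma^2+\iota M^2\big)\|\phi\|_2^2.\tag{15}$$

Let $\mathcal A=\{\alpha:2^{w(\alpha)}\le Nn^{-2\varepsilon}\}$, which may be empty. By Lemma E.1, $|\mathcal A|\le2Nn^{-\varepsilon}$, and its elements have degree at most $k$. By (6),
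$$B:=\sum_{\alpha\notin\mathcal A}\|\Theta(H^a_\alpha)\|^2\lessapprox M^2N^{-2s}.$$
Start from $P^{(0)}=0$. Using a fresh batch at each step, set
$$P^{(i+1)}=\sum_{\alpha\in\mathcal A}\hat\Theta_{P^{(i)}}(H^a_\alpha)H^a_\alpha.$$
By (15), the errors $e_i=\mathbb E\|T-P^{(i)}\|_2^2$ satisfy
$$e_{i+1}\le B+\tfrac12\big(e_i+\sigma^2+\iota M^2\big),\qquad e_0\le4M^2.$$
Since $2^{-J}=\iota$, it follows that $e_J\lessapprox M^2N^{-2s}+\sigma^2$. Take $\hat\Theta=\hat\Theta_{P^{(J)}}$ on the last batch. Applying (15) once more, with $M\ge1$, proves the claim. ∎

## E Auxiliary lemmas

### E.1 Lemmas for upper bounds

**Lemma E.1.** For large $n$, at most $2\cdot2^{(1+\varepsilon)u}$ ordered tuples have weight at most $u$. The same bound holds for multi-indices. For fixed $C$ and large $n$, $w(\alpha)\le C\ell$ implies $|\alpha|\le k$.

*Proof.* At most $2^l$ indices have $w_j=l$, and all weights are at least $\log_2k$. Hence $\sum_j2^{-(1+\varepsilon)w_j}\le C_\varepsilon k^{-\varepsilon}\le1/2$. Summing over tuples of every length gives $\sum_{\mathbf j}2^{-(1+\varepsilon)w(\mathbf j)}\le2$, which proves both counts. The last claim follows from $|\alpha|\le w(\alpha)/\log_2k$ and $k\ln k/\ell\to\infty$. ∎

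**Lemma E.2.** Let $V=(v_jg_j)_j$ with $|v_j|^2\le C2^{-(1+2\theta)w_j}$, where $\theta>0$ is fixed. Then $(\mathbb E\|V\|^{8k})^{1/(8k)}\le C_\theta k^{-\theta}$. If $\theta>\varepsilon$, then $\mathbb P(\|V\|>\eta/2)\le\iota$.

*Proof.* Gaussian integration by parts gives
$$\mathbb E\|V\|^{2m}\le\Big(\sum_j|v_j|^2+2(m-1)\max_j|v_j|^2\Big)\mathbb E\|V\|^{2m-2}.$$
For $m\le4k$, the factor in parentheses is at most $C_\theta k^{-2\theta}$. Iterating proves the moment bound. Markov's inequality and (2) give the tail bound. ∎

**Lemma E.3 (Hypercontractivity).** A Hilbert-valued polynomial $P$ of degree at most $k$ in a Gaussian vector satisfies $\|P\|_{L^4}\le3^{k/2}\|P\|_{L^2}$.

The scalar case is Nelson's inequality (Janson, 1997, Chapter 5). The general case follows from $\|\sum_iP_i^2\|_{L^2}\le\sum_i\|P_i\|_{L^4}^2$, applied to the coordinates $P_i$ of $P$.

### E.2 Lemma for lower bounds

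**Lemma E.4 (Vershynin, 2012, Theorem 5.62).** Let $A$ be an $m\times n$ matrix with $m\ge n$. Suppose that its columns $A_l$ are independent, with $\mathbb E\,A_lA_l^\top=I$ and $|A_l|=\sqrt m$ almost surely. Put
$$\mathfrak m=\frac1m\,\mathbb E\max_l\sum_{l'\ne l}\langle A_l,A_{l'}\rangle^2.$$
Then, for an absolute constant $C$,
$$\mathbb E\big\|m^{-1}A^\top A-I\big\|\le C\sqrt{\mathfrak m\ln n/m}.$$
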